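\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_2}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}
\newcommand{\om}[1]{\|#1\|_{\omega}}

\title{Sharp Recovery Thresholds for Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Netrapalli and Sanghavi proved that alternating minimization, started from a singular value decomposition, recovers a rank-$k$ matrix $M$ in matrix sensing and in matrix completion. Their hypotheses worsen polynomially with $k$ and with the condition number $\kappa$. We determine how much of this loss belongs to the algorithms themselves.

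For matrix sensing we find the exact threshold for every matrix of rank $k\ge2$. Their algorithm converges geometrically whenever the restricted isometry constant is below $\sigma_k(M)/(\sqrt2\,\|M\|_F)$. For every larger constant there is an operator on which it stalls forever. Their stagewise variant has no such barrier: it works under an absolute constant, and hence with the optimal order of measurements.

For completion of an $n\times n$ matrix with incoherence $\mu$, we show that each batch of samples needs $\kappa^2\mu^2kn$ entries in the worst case, and that this is enough up to one logarithm. For ill-conditioned matrices, and with the clipping step omitted, the transition is sharp at $4\kappa^2\mu^2kn$.
\end{abstract}

\section{Introduction}
Alternating minimization fits a product $UV^\top$ to linear observations of a low-rank matrix by solving a least squares problem for each factor in turn. Jain, Netrapalli and Sanghavi \cite{JNS} showed that the method recovers the matrix if its first factor comes from a singular value decomposition (SVD) of the data. Compared with convex relaxation, their guarantees lose in two ways:\\
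{\em (a) Conditioning:} the amount of data grows polynomially with the condition number $\kappa$.\\
{\em (b) Rank:} it grows faster than linearly with the rank $k$, even for the stagewise algorithm that they designed to avoid the first loss.

Later work has mostly avoided these losses by changing the algorithm. That leaves open whether a better proof would remove them for the original algorithms. It is not enough to show that the SVD is inaccurate, because the iterations can repair a poor start. In this paper we give {\bf matching counterexamples and convergence proofs}.

In {\em matrix sensing}, the observations satisfy a restricted isometry property (RIP). Here the answer is an exact formula, valid for each individual matrix of rank at least two. It shows that the basic algorithm must pay for both $\kappa$ and $k$. We also show that the stagewise algorithm pays for neither.

In {\em matrix completion}, the observations are random entries. Here the sample size must be quadratic in $\kappa$, but only linear in $k$. This answers, up to logarithmic factors, the question in \cite{JNS} of how far their sample bound can be tightened.

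\noindent{\bf Notations}: The unknown matrix is $M=U^*\Sigma^*V^{*\top}\in\R^{m\times n}$, with $k<m\le n$, singular values $\sigma_1\ge\dots\ge\sigma_k>0$, and $\kappa=\sigma_1/\sigma_k$. The first $i$ terms of its SVD sum to $M_i$, and $\tau_i=\fro{M-M_i}$. We write $\op{\cdot}$ for the spectral norm and $\row{\cdot}$ for the largest Euclidean norm of a row. Projectors are orthogonal, and $P^\perp=I-P$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Our Results}\label{sec:results}
We treat sensing first and completion second. All three algorithms below are those of \cite{JNS}.

\subsection*{Matrix Sensing via Alternating Minimization}
We observe $b=\A(M)$ for a linear map $\A:\R^{m\times n}\to\R^d$. The map satisfies {\em $r$-RIP with constant $\delta$} if
\[
(1-\delta)\fro{X}^2\le\op{\A(X)}^2\le(1+\delta)\fro{X}^2\qquad\text{whenever }\operatorname{rank}X\le r .
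\]
Put $H=\A^*\A$ and $f(X)=\op{\A(X)-b}^2$.

\begin{quote}
{\bf AltMinSense.} Let $\Uh^0$ consist of the top $k$ left singular vectors of $\A^*b=H(M)$. For $t=0,\dots,T-1$, set
\[
\Vh^{t+1}\in\arg\min_V f(\Uh^tV^\top),\qquad \Uh^{t+1}\in\arg\min_U f\big(U(\Vh^{t+1})^\top\big).
\]
Return $X=\Uh^T(\Vh^T)^\top$.
\end{quote}
We call each least squares problem a {\em half-step}. Theorem 2.2 of \cite{JNS} proves convergence when the $2k$-RIP constant is below $1/(100k\kappa^2)$. Our main result replaces this by a condition that cannot be improved.

\begin{theorem}\label{thm:sense}
Let $M$ be any matrix of rank $k\ge2$, and put
\[
\delta^*(M)=\frac{\sigma_k}{\sqrt2\,\fro{M}} .
\]
\begin{enumerate}
\item[(a)] If $\A$ satisfies $2k$-RIP with constant $\delta<\delta^*(M)$, then for every $T\ge1$ the output of AltMinSense satisfies
\[
\fro{X-M}\le\Big(\frac{2\delta^2}{1-\delta^2}\Big)^{T}\fro{M}\le\Big(\frac23\Big)^T\fro{M}.
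\]
\item[(b)] For every $\delta\in(\delta^*(M),1)$ there is an $\A$ that satisfies $2k$-RIP with constant $\delta$, and for which $\op{X-M}\ge\sigma_k$ for every $T\ge1$.
\end{enumerate}
\end{theorem}
Over all matrices with rank $k$ and condition number $\kappa$, the threshold is therefore exactly $(2+2(k-1)\kappa^2)^{-1/2}$. It tends to zero with $k$ even if $\kappa=1$. The rate in (a) stays bounded away from one as $\delta$ approaches the threshold. The operator in (b) can be built from $O(kn/\delta^2)$ measurements, the usual number for this RIP constant. For $k=1$ we prove only that the threshold lies between $(\sqrt5-1)/2\approx0.618$ and $\delta^*(M)=1/\sqrt2\approx0.707$.

\medskip\noindent{\bf Stagewise algorithm}: The second algorithm raises the rank by one at a time.
\begin{quote}
{\bf Stage-AltMin.} Let $X_0=0$. For $i=1,\dots,k$, let $\Uh^0$ consist of the top $i$ left singular vectors of $X_{i-1}-\frac34\A^*(\A(X_{i-1})-b)$. Run $T$ iterations as above with $i$ columns, and call the resulting product $X_i$.
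\end{quote}
Theorem 2.3 of \cite{JNS} assumes a $2k$-RIP constant below $1/(3200k^2)$. No dependence on $k$ is needed.

\begin{theorem}\label{thm:stage}
Let $\A$ satisfy $2k$-RIP with constant $1/50$, let $0<\epsilon\le\sigma_1$, and let $T\ge\frac12\log_2(2\sigma_1/\epsilon)$. Then
\[
\fro{X_i-M}^2\le9\Big(\epsilon^2+\sum_{j>i}\sigma_j^2\Big)\qquad(0\le i\le k).
\]
In particular, $\fro{X_k-M}\le3\epsilon$.
\end{theorem}
Thus $O(kn)$ Gaussian measurements suffice for Stage-AltMin \cite{CP}. This is the order of the number of parameters of $M$.

\subsection*{Matrix Completion via Alternating Minimization}
Here $m=n$. Following \cite{JNS}, we call $M$ {\em $\mu$-incoherent} if
\[
\row{U^*}^2,\ \row{V^*}^2\ \le\ \nu:=\mu^2k/n .
\]
(Many papers write $\mu$ for our $\mu^2$.) The observed positions form independent batches $\Omega_0,\dots,\Omega_{2T}$, each containing every position independently with probability $q$. Such batches can be generated from one sample of rate at most $(2T+1)q$ \cite{HW}. The map $P_\Omega$ sets the entries outside $\Omega$ to zero.

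\begin{quote}
{\bf AltMinComplete.} Take the top $k$ left singular vectors of $q^{-1}P_{\Omega_0}(M)$. {\em Clip} them by zeroing the entries of magnitude above $2\sqrt\nu$, and orthonormalize to obtain $\Uh^0$. Perform $2T$ half-steps on $\fro{P_\Omega(UV^\top-M)}^2$, each with a new batch $\Omega$. Return the last product $X$.
\end{quote}
A singular least squares problem is given its solution of minimum norm. If clipping lowers the rank, the missing columns are zero. These conventions matter only for the lower bound.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1]$ and let $n\to\infty$. Suppose that $k\ge2$, $k\lceil1/\nu\rceil\le n$, $\kappa^2\nu\to0$, and
\[
\nu\log n\le q\le(4-\eta)\,\kappa^2\nu .
\]
There is a $\mu$-incoherent $M$ of rank $k$ and condition number $\kappa$ such that, with probability $1-o(1)$ over $\Omega_0$, the output of AltMinComplete satisfies $\op{X-M}\ge\sigma_k$. This holds with or without clipping, for every $T$, and for every choice of the later batches.
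\end{theorem}
The condition $k\lceil1/\nu\rceil\le n$ only concerns rounding. It holds if $1/\nu$ is an integer or if $\mu^2\ge2$. A total sampling rate of order $\nu\log n$ is necessary for any method \cite{CT}.

\begin{theorem}\label{thm:upper}
Let $M$ be $\mu$-incoherent with rank $k$ and condition number at most $\kappa$. Suppose that one of the following holds, where $\eta\in(0,1]$ and $C,C_\eta$ are large enough:
\begin{enumerate}
\item[(a)] $q\ge C\kappa^2\nu\log n$;
\item[(b)] $\kappa^2\ge Ck\log^2n$ and $q\ge Ck\kappa^2\nu$;
\item[(c)] $\kappa^2\ge C_\eta k\log^2n$, $\;q\ge(4+\eta)\,\kappa^2\nu$, and clipping is omitted.
\end{enumerate}
Then, with probability at least $1-CTn^{-8}$, the output of AltMinComplete satisfies
\[
\op{X-M}\le16^{1-T}\sigma_k .
\]
\end{theorem}
By (a), the unmodified algorithm reaches spectral error $\epsilon\le\sigma_k/2$ from $O(\kappa^2\mu^2kn\log n\log(\sigma_k/\epsilon))$ entries. The corresponding bound in \cite{JNS} has $\kappa^4k^{4.5}$ in place of $\kappa^2k$. By Theorem~\ref{thm:lower}, none of the exponents of $\kappa,\mu,k$ can be lowered further. For ill-conditioned matrices of bounded rank, (b) matches the lower bound up to a constant. Without clipping, (c) matches the constant too: in the range $k\log^2n\ll\kappa^2\ll1/\nu$, the worst-case threshold is $q=(4+o(1))\kappa^2\mu^2k/n$.

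\section{Related Work}
{\bf Alternating Minimization}: We take from \cite{JNS} the view of a half-step as a perturbed power iteration. We also take their idea of splitting the stagewise analysis according to whether $\sigma_i$ dominates the rest of the spectrum. Their RIP condition for AltMinSense is the one recorded in the survey \cite{CLC}, and we know of no earlier counterexample for that algorithm. Lee and St\"oger \cite{LS} analyze a random start for rank one and Gaussian measurements.

\noindent{\bf Matrix Completion}: Up to logarithms, Keshavan \cite{Kes} proves recovery by alternating minimization from $\kappa^8\mu^2kn$ entries. Hardt \cite{Har} needs $\mu^2k^2n\fro{M}^2/\sigma_k^2\le\kappa^2\mu^2k^3n$ entries for a variant with medians and added noise. Theorem~\ref{thm:upper} improves on both. Hardt and Wootters \cite{HW} point to the SVD as a source of the factor $\kappa^2$ and design an algorithm that avoids it. Other nonconvex methods now reach nearly optimal \cite{CLY} and optimal \cite{Hariri} sample sizes.

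The result closest to Theorem~\ref{thm:lower} is Theorem 3.4 of Cai, Lu and You \cite{CLY}. It shows that for $q<c\kappa^2\nu$ the spectral estimate can have error at least $\sigma_k/2$, in a norm that combines spectral, row, column and entrywise errors. That result identifies the scale $\kappa^2\nu$, but it concerns only the starting point. We show that the iterations never recover, and we find the constant above which they do. The mixed norm in Section~\ref{sec:comp} is a simplified form of theirs. Our row bounds for the SVD use the leave-one-out method, as in \cite{AFWZ}.

\noindent{\bf Matrix Sensing}: An RIP constant of order $1/(\kappa\sqrt k)$ is known to suffice for Riemannian and scaled gradient descent from a spectral start \cite{WCCL,TMC}. Sharp absolute constants are known for nuclear norm minimization \cite{CZ} and for the absence of spurious local minima \cite{MZ}. The counterexamples in these last two papers perturb a multiple of the identity by an operator of rank one, and we borrow this device. Constant RIP suffices for singular value projection \cite{JMD}. It also suffices for graded hard thresholding pursuit, a sparse analogue of Stage-AltMin, when the number of stages may exceed the sparsity \cite{BFH}. Stage-AltMin has exactly $k$ stages.

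\section{Matrix Sensing}\label{sec:sense}
This section proves Theorem~\ref{thm:sense}. Let $\delta<1$ be the $2k$-RIP constant and put $\gamma=\delta/\sqrt{1-\delta^2}$. We measure a subspace with projector $P$ by $\fro{P^\perp M}$. Unlike the principal angle, this quantity weights each direction by its singular value, so its contraction rate need not involve $\kappa$. The two lemmas below are proved in Appendix~\ref{app:sense}. The first handles the start.

\begin{lemma}\label{lem:init}
Suppose $\delta<\delta^*(M)$, and let $P$ project onto the top $k$ left singular vectors of $H(M)$. Then $\fro{P^\perp M}\le\delta\fro{M}$.
\end{lemma}
The usual argument by best approximation gives $2\delta\fro{M}$. The exact threshold needs the constant one, on the whole range $\delta<\delta^*(M)$.

The second lemma handles a half-step. It also holds with rows and columns exchanged. The case $i<k$ is used in Section~\ref{sec:stage}.

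\begin{lemma}\label{lem:half}
Let $P$ be a projector of rank $i\le k$, and let $X$ be the unique minimizer of $f$ subject to $X=PX$. Then
\begin{equation}\label{eq:ls}
\fro{X-PM}\le\gamma\fro{P^\perp M},\qquad \fro{X-M}\le\frac{\fro{P^\perp M}}{\sqrt{1-\delta^2}} .
\end{equation}
Let $Q$ project onto the row space of $X$, and put $\rho=\fro{P^\perp M_i}$ and $\rho'=\fro{M_iQ^\perp}$. If $\rho<\sigma_i$, then
\begin{equation}\label{eq:contract}
\rho'\le\frac{\rho\,\tau_i/\sigma_i+\gamma(\rho+\tau_i)}{\sqrt{1-\rho^2/\sigma_i^2}} .
\end{equation}
\end{lemma}
If $\rho'<\sigma_i$, then $Q$ has rank $i$ by the Eckart--Young theorem. In that case $Q$ projects onto the span of the new factor $\Vh$, and the lemma can be applied again. We write $\rho_j$ for the value of $\rho$ after $j$ half-steps.

\begin{proof}[Proof of Theorem~\ref{thm:sense}(a)]
Take $i=k$, so that $\tau_i=0$. Lemma~\ref{lem:init} gives $\rho_0\le\delta\fro M<\sigma_k/\sqrt2$. Since $k\ge2$, we have $\delta<\delta^*(M)\le1/2$, and so $2\gamma^2<2/3$. As long as $\rho_j<\sigma_k/\sqrt2$, inequality \eqref{eq:contract} gives $\rho_{j+1}\le\sqrt2\gamma\rho_j\le\rho_j$. By induction this holds for all $j$. Applying \eqref{eq:ls} to the last half-step,
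\[
\fro{X-M}\le\frac{\rho_{2T-1}}{\sqrt{1-\delta^2}}\le(\sqrt2\gamma)^{2T-1}\gamma\fro M\le(2\gamma^2)^T\fro M.\qedhere
\]
\end{proof}

\subsection{Rank-$1$ Case}
For $k=1$ the same induction starts from $\rho_0\le\delta\sigma_1$ and gives $\rho_{j+1}\le\frac{\delta}{1-\delta^2}\rho_j$. This proves convergence for $\delta<(\sqrt5-1)/2$.

This case also explains the factor $\sqrt2$. Let $M=\operatorname{diag}(1,0)$. An operator with RIP constant $\delta$ can move $M$ by $\delta$ in Frobenius norm, for example to $H(M)=\operatorname{diag}(1-s,s)$ with $s=\delta/\sqrt2$. The leading singular vector switches when $s$ passes $1/2$, that is, when $\delta$ passes $1/\sqrt2$. The construction below makes such a switch permanent, for every $k\ge1$.

\subsection{Rank-$k$ Case}
For general $k$, the operator can move $M$ by $\delta\fro M$, and all of this can be spent on the weakest singular direction.

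\begin{proof}[Proof of Theorem~\ref{thm:sense}(b), including $k=1$]
Choose $\delta_0\le\delta$ with $\delta^*(M)<\delta_0\le1.1\,\delta^*(M)$. Extend the singular vectors $u_j,v_j$ of $M$ to orthonormal systems indexed by $j\le k+1$. For a matrix $X$ define
\[
\pi(X)=(u_j^\top Xv_j)_{j\le k+1},\qquad X^{\rm off}=X-\sum_{j\le k+1}\pi(X)_j\,u_jv_j^\top .
\]
Then $\fro X^2=\op{\pi(X)}^2+\fro{X^{\rm off}}^2$.

{\bf The operator.} Put
\[
a=\pi(M)=(\sigma_1,\dots,\sigma_k,0),\qquad s=\delta_0\fro M/\sqrt2,\qquad z=s(e_{k+1}-e_k).
\]
Then $\sigma_k/2<s<\sigma_k$ and $\op z=\op{\delta_0a}$. Let $w$ be the unit vector along $\delta_0a-z$. The reflection $I-2ww^\top$ maps $\delta_0a$ to $z$. Hence
\[
G=I+\delta_0(I-2ww^\top)
\]
has eigenvalues $1\pm\delta_0$ and satisfies $Ga=a+z$. Let $\mathcal B$ be any map that satisfies $(3k+1)$-RIP with constant $\delta$. For instance, $O(kn/\delta^2)$ Gaussian measurements will do \cite{CP}. Define
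\[
\A(X)=\big(G^{1/2}\pi(X),\ \mathcal B(X^{\rm off})\big).
\]
If $X$ has rank at most $2k$, then $X^{\rm off}$ has rank at most $3k+1$. So $\A$ satisfies $2k$-RIP with constant $\delta$.

{\bf The start.} Since $M^{\rm off}=0$, we have $H(M)=\sum_j(a+z)_ju_jv_j^\top$. The coefficients are $\sigma_1,\dots,\sigma_{k-1},\sigma_k-s,s$. They are positive, and the $k$-th is strictly the smallest. Therefore $\Uh^0$ spans $\mathcal U=\operatorname{span}\{u_j:j\ne k\}$. Put $\mathcal V=\operatorname{span}\{v_j:j\ne k\}$.

{\bf The iterations.} Let $x$ minimize $(x-a)^\top G(x-a)$ subject to $x_k=0$, and let $X^\circ=\sum_jx_ju_jv_j^\top$. Since
\[
f(X)=(\pi(X)-a)^\top G(\pi(X)-a)+\op{\mathcal B(X^{\rm off})}^2,
\]
the matrix $X^\circ$ minimizes $f$ subject to $\pi(X)_k=0$. Every matrix with columns in $\mathcal U$ satisfies this constraint, and so does every matrix with rows in $\mathcal V$. The matrix $X^\circ$ is of both kinds. It therefore solves both least squares problems, uniquely by RIP.

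We check that $X^\circ$ has rank $k$. The vector $G(a-x)$ is a nonzero multiple of $e_k$, and $G^{-1}$ is a multiple of $I+\frac{2\delta_0}{1-\delta_0}ww^\top$. Thus $x_{k+1}$ is a nonzero multiple of $w_kw_{k+1}\ne0$. If $k\ge2$, let $y$ be $a-x$ with its $k$-th entry deleted. Outside that entry, $a-x$ agrees with $(I-G)(a-x)$, so $\op y^2\le\delta_0^2(\op y^2+\sigma_k^2)$. Here $\delta_0\le0.55$, which gives $\op y<\sigma_k$. Hence $x_j\ne0$ for $j<k$ as well.

So $X^\circ$ has column space $\mathcal U$ and row space $\mathcal V$. By induction, every half-step returns $X^\circ$. Finally, $u_k^\top(M-X^\circ)v_k=\sigma_k$.
\end{proof}

\section{Matrix Completion}\label{sec:comp}
Throughout this section we scale $M$ so that $\sigma_k=1$, and we write
\[
Y=q^{-1}P_{\Omega_0}(M)=M+Z,\qquad \alpha=\kappa\sqrt{\nu/q}.
\]
For large $\kappa$, the norm of the noise $Z$ is at most about $2\alpha$, and this value is attained. The threshold $q=4\kappa^2\nu$ is the point where $2\alpha=\sigma_k$. The probabilistic results that we quote are stated in Appendix~\ref{app:prelim}.

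\subsection{Below the Threshold}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lceil1/\nu\rceil$, and choose disjoint sets $I_1,\dots,I_k\subset[n]$ of size $\ell$. Put $\sigma_1=\dots=\sigma_{k-1}=\kappa$. Let $M$ equal $\sigma_j/\ell$ on $I_j\times I_j$ and zero elsewhere. This matrix has the required rank, incoherence and condition number. The hypotheses give $\ell\nu\to1$, $\ell q\ge\log n$, $q\to0$ and $\kappa\to\infty$.

The matrix $Y$ is block diagonal with blocks $Y_j=\sigma_jA_j/(\ell q)$, where the $A_j$ have independent Bernoulli$(q)$ entries. The following three statements hold with probability $1-o(1)$.
\begin{itemize}
\item Every $A_j$ contains at least $\ell^2q/2$ ones, since the Chernoff bound gives failure probability at most $ke^{-\ell^2q/8}\le n^{1-\ell/8}$. Testing on constant vectors gives $\op{Y_j}\ge\kappa/2$ for $j<k$.
\item As $\E A_1$ has rank one, Lemma~\ref{lem:mp} gives $\sigma_2(A_1)\ge\sigma_3(A_1-\E A_1)\ge(2-o(1))\sqrt{\ell q}$. So $\sigma_2(Y_1)\ge2/\sqrt{4-\eta}-o(1)$.
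\item By Lemma~\ref{lem:norm}, $\op{Y_k}\le1+C(\sqrt{\ell q}+\sqrt{\log n})/(\ell q)=1+o(1)$.
\end{itemize}
The first $k-1$ blocks thus supply $k$ singular values that exceed $\op{Y_k}$. Since $YY^\top$ is block diagonal, the top $k$ left singular vectors of $Y$ vanish on $I_k$. Clipping and orthonormalization preserve these zero rows.

Suppose that the rows $\Uh^{(i)}$ vanish for $i\in I_k$, and let $j\in I_k$. For any batch $\Omega$, the normal equations for row $j$ of $\Vh$ have right-hand side
\[
\sum_{i:(i,j)\in\Omega}M_{ij}\Uh^{(i)}=0,
\]
because $M_{ij}=0$ for $i\notin I_k$. So the rows of $\Vh$ in $I_k$ vanish as well. The same argument applies to the next half-step. Every product is therefore zero on $I_k\times I_k$, where $M$ has norm one.
\end{proof}

\subsection{Above the Threshold}
Just above the threshold, the start may be at a constant angle from the truth. We show that this is enough, provided its rows are small. For $\omega\ge4\nu$ put
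\[
\om F=\max\big\{\op F,\ \row F/\sqrt\omega\big\}.
\]
For $U\in\R^{n\times k}$ with orthonormal columns, let $R(U)=(I-UU^\top)M$ and $s(U)=\sigma_{\min}(U^{*\top}U)$. For a right factor $V$, use $M^\top$ and $V^*$ in these definitions.

\begin{definition}
Let $\Gamma\ge2$. The matrix $U$ is {\em $(\omega,\Gamma)$-good} if $\row U^2\le\omega$, $s(U)\ge1/\Gamma$, and $\om{R(U)}\le\Gamma$.
\end{definition}

The proof of Theorem~\ref{thm:upper} uses three lemmas, proved in Appendix~\ref{app:comp}. The first two describe a half-step, and they also hold with the factors exchanged.

\begin{lemma}\label{lem:power}
Let $s=s(U)>0$ and $\Vh=M^\top U+F$, and let $V$ be an orthonormal basis of the span of $\Vh$.
\begin{enumerate}
\item[(i)] If $\Vh$ has rank $k$ and $\row V^2\le\omega$, then $\om{R(V)}\le2\om F/s$.
\item[(ii)] If $\om F\le s/4$, then $\Vh$ has rank $k$ and $V$ is $(\omega,2)$-good.
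\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fresh}
Fix an orthonormal $U$ with $\row U^2\le\omega$, and suppose $\xi:=\sqrt{\omega\log n/q}\le c$. With probability $1-O(n^{-8})$ over a new batch, the least squares update is unique and equals $M^\top U+F$, where $\om F\le C\xi\om{R(U)}$.
\end{lemma}

The third lemma describes the start. Let $U\Lambda V^\top$ be the rank-$k$ truncated SVD of $Y$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Then
\begin{equation}\label{eq:svd}
U\Lambda=MV+ZV,\qquad \min\{s(U),s(V)\}^2\ge1-\op Z^2/\lambda_k^2 .
\end{equation}
The inequality follows by projecting the identity, and its counterpart $V\Lambda=M^\top U+Z^\top U$, away from $U^*$ and $V^*$ respectively. The identity has the form treated in Lemma~\ref{lem:power}.

\begin{lemma}\label{lem:svd}
Each of the following holds with probability $1-O(n^{-8})$.
\begin{enumerate}
\item[(i)] If $q\ge C\kappa^2\nu\log n$, then $\op Z\le1/5$ and $\row{ZV}\le\sqrt\nu/5$.
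\item[(ii)] Let $\eta\in(0,1]$, and define $g>0$ by $1-4g=2/\sqrt{4+\eta}$. If $q\ge(4+\eta)\kappa^2\nu$ and $\kappa\ge C_\eta\log n$, then
\[
\op Z\le\min\{1-2g,\,3\alpha\},\qquad\lambda_k\ge1-g,\qquad\row U,\ \row{ZV}\le B_\eta\sqrt{k\nu\log n},
\]
where $B_\eta\ge3$ depends only on $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\bf Convergence from a good start.} Suppose that $\Uh^0$ is $(\omega,\Gamma)$-good and that
\begin{equation}\label{eq:batch}
q\ge C\Gamma^4\omega\log n .
\end{equation}
Replacing a factor of full rank by an orthonormal basis changes neither the next product nor the next span, as long as the update is unique. So we may work with orthonormal bases.

Condition on the earlier batches, and let the current basis $U$ be $(\omega,\Gamma)$-good. By Lemma~\ref{lem:fresh} and \eqref{eq:batch},
\[
\om F\le\frac{\om{R(U)}}{4\Gamma^2}\le\frac1{4\Gamma}\le\frac{s(U)}4 .
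\]
By Lemma~\ref{lem:power}, the next basis $V$ is again $(\omega,\Gamma)$-good, and $\om{R(V)}\le\om{R(U)}/(2\Gamma)$. After $2T-1$ half-steps the residual is at most $\Gamma(2\Gamma)^{1-2T}\le\frac12\,16^{1-T}$. The product formed from a basis $U$ has error $UF^\top-R(U)$, whose spectral norm is at most $2\om{R(U)}$. A union bound over the half-steps gives the conclusion. It remains to find $\omega$ and $\Gamma$ in each case.

{\bf Case (a).} Take $\omega=4\nu$ and $\Gamma=2$, so that \eqref{eq:batch} holds. Lemma~\ref{lem:svd}(i) gives $\om{ZV}\le1/5$ and $\lambda_k\ge4/5$. By \eqref{eq:svd}, $s(V)\ge4/5$. Lemma~\ref{lem:power}(ii) shows that $U$ is $(4\nu,2)$-good. In particular no entry of $U$ exceeds $2\sqrt\nu$ in magnitude, and clipping changes nothing.

{\bf Case (b).} Apply Lemma~\ref{lem:svd}(ii) with $\eta=1$. For large $C$ it gives $\op Z\le3\alpha\le1/(15\sqrt k)$. Hence $\lambda_k\ge14/15$ and $s(V)\ge4/5$. The columns of $MV$ lie in the span of $U^*$, so
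\[
|(MV)_{ij}|\le\sqrt\nu\,\op{MVe_j}\le\sqrt\nu\,(\lambda_j+\op Z)\le\tfrac32\sqrt\nu\,\lambda_j .
\]
If $U_{ij}$ is clipped, \eqref{eq:svd} then forces $|(ZV)_{ij}|\ge\frac12\sqrt\nu\,\lambda_j\ge\frac13|(MV)_{ij}|$. The clipped matrix $U^c$ thus satisfies $U^c\Lambda=MV+F$ with $|F_{ij}|\le3|(ZV)_{ij}|$ for all $i,j$. In particular $\op F\le3\sqrt k\op Z\le1/5$. With $\omega=(15B_1)^2k\nu\log n$ we get $\om F\le1/5$. By Lemma~\ref{lem:power}(ii), $\Uh^0$ is $(\omega,2)$-good. The lower bound on $\kappa$ gives \eqref{eq:batch}.

{\bf Case (c).} Take $\omega=B_\eta^2k\nu\log n$ and $\Gamma=2/\sqrt g$. Lemma~\ref{lem:svd}(ii) gives $\row U^2\le\omega$, $\om{ZV}\le1$ and $\op Z/\lambda_k\le1-g$. By \eqref{eq:svd}, both $s(U)$ and $s(V)$ are at least $\sqrt g$. Lemma~\ref{lem:power}(i) gives $\om{R(U)}\le2/\sqrt g$. So $U$ is $(\omega,\Gamma)$-good. Finally, $q\ge4C_\eta k\nu\log^2n$ gives \eqref{eq:batch} when $C_\eta$ is large.
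\end{proof}

In case (a), the factor $\kappa^2$ was used only for $\Omega_0$. The later batches need only rate $C\nu\log n$.

\section{Stagewise AltMin Algorithm}\label{sec:stage}
The example in Section~\ref{sec:sense} uses the whole norm of $M$ to hide its weakest direction. Stage-AltMin fits the strong directions first, so only the remaining error is available for this purpose.

One difficulty is the step size $3/4$. Even for $\delta=0$, the gradient step leaves a quarter of the previous error in place. We use the optimality of the last half-step to rewrite this leftover as multiplication on the right by a well-conditioned matrix. This gives the next lemma, proved in Appendix~\ref{app:sense}.

\begin{lemma}\label{lem:svp}
Let $P$ project onto the span of $\Uh^0$ in stage $i$. Then
\[
\fro{P^\perp M}\le\tfrac43\tau_i+\tfrac{16}3\,\delta\,\fro{X_{i-1}-M}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
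Put $t_i=(\tau_i^2+\epsilon^2)^{1/2}$. We show by induction that $\fro{X_i-M}\le3t_i$.

\noindent{\bf Base Case}: $\fro{X_0-M}=\tau_0\le t_0$.

\noindent{\bf Induction Step}: We have $t_{i-1}\le t_i+\sigma_i$ and $16\delta\le1/3$. Lemma~\ref{lem:svp} therefore gives
\[
r:=\fro{P^\perp M}\le\tfrac53t_i+\tfrac13\sigma_i .
\]
Suppose first that $\sigma_i\le\frac{15}4t_i$. Then $r\le\frac{35}{12}t_i$. The matrix $PM$ is feasible in the first half-step, and later half-steps do not increase $f$. So $f(X_i)\le f(PM)$, and RIP gives
\[
\fro{X_i-M}\le\sqrt{51/49}\cdot\tfrac{35}{12}\,t_i<3t_i .
\]
Suppose now that $t_i<\frac4{15}\sigma_i$. Then $\rho_0=\fro{P^\perp M_i}\le r\le\frac79\sigma_i$. Also $\gamma<0.021$. Whenever $\rho_j\le\frac45\sigma_i$, inequality \eqref{eq:contract} gives
\[
\rho_{j+1}\le\tfrac53\Big(\tfrac4{15}\rho_j+0.021(\rho_j+t_i)\Big)\le\tfrac12\rho_j+\tfrac1{20}t_i\le\tfrac45\sigma_i .
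\]
Hence this holds for all $j$, and $\rho_{2T-1}\le2^{1-2T}\sigma_1+t_i/10\le1.1\,t_i$. By \eqref{eq:ls},
\[
\fro{X_i-M}\le\frac{\rho_{2T-1}+\tau_i}{\sqrt{1-\delta^2}}<3t_i.\qedhere
\]
\end{proof}

\section{Summary and Discussion}
We have located the limits of the three algorithms of \cite{JNS}: exactly for AltMinSense at rank at least two, up to a constant for Stage-AltMin, and up to logarithms for AltMinComplete. We close with the scope of these results.
\begin{itemize}
\item {\bf Initialization}: Both counterexamples make the SVD discard one true direction, and then use an invariant subspace to keep it out. They limit the worst-case guarantees of these algorithms. We do not claim that they survive random perturbation of the iterates. Indeed, under a small RIP constant the sensing problem has no spurious local minima \cite{MZ}.
\item {\bf Rank one}: We do not know whether the threshold for AltMinSense equals $1/\sqrt2$ when $k=1$.
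\item {\bf Completion}: The constant $4$ is proved sufficient only without clipping and for $\kappa^2\ge C_\eta k\log^2n$. We treat square matrices, and our lower bound does not address the factor $\log(1/\epsilon)$ that comes from using new batches.
\item {\bf Stagewise algorithm}: The constant $1/50$ is not optimized.
\end{itemize}

\appendix
\section{Preliminaries}\label{app:prelim}
We use Weyl's inequality, Mirsky's inequality $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\fro{A-B}^2$, and the following four results.

\begin{lemma}[Matrix Bernstein inequality \cite{Tropp}]\label{lem:bern}
Let $S_j$ be independent centered random matrices, with both dimensions at most $2n$ and $\op{S_j}\le K$. Suppose $\sum_j\E S_jS_j^\top$ and $\sum_j\E S_j^\top S_j$ have norm at most $v$. Then $\op{\sum_jS_j}\le C(\sqrt{v\log n}+K\log n)$ with probability at least $1-n^{-10}$.
\end{lemma}

\begin{lemma}[Lata{\l}a, van Handel and Youssef {\cite[Section 4]{LHY}}]\label{lem:norm}
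Let $Z$ be a square matrix of size at most $n$, with independent centered entries bounded by $K$. Suppose the variances in each row and in each column sum to at most $\alpha^2$. For every $g\in(0,1]$, with probability at least $1-n^{-10}$,
\[
\op Z\le2(1+g)\alpha+C_gK\sqrt{\log n},
\]
where $C_g$ depends only on $g$.
\end{lemma}
This is their tail bound for symmetric matrices with bounded entries, applied to the dilation $\bar Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$.

\begin{lemma}[Marchenko--Pastur law under Lindeberg's condition {\cite[Chapter 3]{BS}}]\label{lem:mp}
Let $A$ be $\ell\times\ell$ with independent Bernoulli$(q)$ entries, where $\ell q(1-q)\to\infty$. The empirical distribution of the singular values of $(A-\E A)/\sqrt{\ell q(1-q)}$ converges in probability to the law with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.
\end{lemma}

\begin{lemma}[Davis and Kahan \cite{DK}]\label{lem:dk}
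Let $W,W'$ consist of the top $k$ orthonormal eigenvectors of symmetric matrices $A,A'$. If $\lambda_k(A')-\lambda_{k+1}(A)\ge g>0$, then $\op{WW^\top-W'W'^\top}\le\op{(A-A')W'}/g$.
\end{lemma}

\section{Matrix Sensing: Proofs}\label{app:sense}
Let $\Pi$ be a projector of rank at most $2k$. The matrices with $X=\Pi X$ form a linear space on which RIP holds. On this space, the self-adjoint map $X\mapsto\Pi\,(H-I)(X)$ has quadratic form bounded by $\delta\fro X^2$ in absolute value. Hence
\begin{equation}\label{eq:rip1}
\fro{\Pi\,(H-I)(X)}\le\delta\fro X\qquad\text{if }X=\Pi X .
\end{equation}
In particular, $|\langle A,(H-I)(B)\rangle|\le\delta\fro A\fro B$ when $A$ and $B$ have rank at most $k$. A matrix of rank at most $2k$ is a sum of two orthogonal pieces of rank at most $k$. Therefore
\begin{equation}\label{eq:rip2}
|\langle A,(H-I)(B)\rangle|\le2\delta\fro A\fro B\qquad\text{if }\operatorname{rank}A,\ \operatorname{rank}B\le2k .
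\end{equation}

We also use the following {\em compression fact}. Let $P$ project onto the top $i$ left singular vectors of $Y$, and let the range of $\Pi$ contain that of $P$. Then $P$ maximizes $\fro{P'\Pi Y}$ over all projectors $P'$ of rank $i$. Indeed, $\fro{P\Pi Y}^2=\sum_{j\le i}\sigma_j(Y)^2\ge\sum_{j\le i}\sigma_j(\Pi Y)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\Pi$ project onto the sum of the ranges of $P$ and $M$. By \eqref{eq:rip1}, $\Pi H(M)=M+Z$ with $\fro Z\le\delta\fro M<\sigma_k/\sqrt2$. Consider the path $Y_t=M+tZ$ for $0\le t\le1$. Mirsky's inequality gives
\[
(\sigma_k(Y_t)-\sigma_k)^2+\sigma_{k+1}(Y_t)^2<\sigma_k^2/2 .
\]
Since $(x-\sigma_k)^2+x^2\ge\sigma_k^2/2$ for all $x$, we have $\sigma_k(Y_t)>\sigma_{k+1}(Y_t)$. So the projectors $P_t,Q_t$ onto the top $k$ left and right singular vectors of $Y_t$ are unique and continuous in $t$. By the compression fact, $P_1=P$.

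Let $\theta_t=\op{P_t^\perp U^*}$, and suppose $\theta_t\le1/\sqrt2$. Then $\op{P_t^\perp x}\le\op{P_tx}$ for every $x$ in the column space of $M$. We apply this to the columns of $MQ_t^\perp$, and use $P_t^\perp Y_tQ_t=0$ and $P_tY_tQ_t^\perp=0$:
\begin{align*}
\fro{P_t^\perp M}^2&=\fro{P_t^\perp MQ_t}^2+\fro{P_t^\perp MQ_t^\perp}^2
\le\fro{P_t^\perp MQ_t}^2+\fro{P_tMQ_t^\perp}^2\\
&=t^2\big(\fro{P_t^\perp ZQ_t}^2+\fro{P_tZQ_t^\perp}^2\big)\le\fro Z^2 .
\end{align*}
This in turn gives $\theta_t\le\fro{P_t^\perp M}/\sigma_k<1/\sqrt2$. Thus the continuous function $\theta_t$ never equals $1/\sqrt2$. As $\theta_0=0$, we get $\theta_1<1/\sqrt2$, and the displayed bound holds at $t=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
RIP makes $f$ strictly convex on the feasible space, so $X$ is unique. Put $D=X-M$ and $F=PD=X-PM$. Optimality means $P\,H(D)=0$, so $F=-P\,(H-I)(D)$. The columns of $D$ lie in the sum of the ranges of $P$ and $M$. Hence \eqref{eq:rip1} gives $\fro F\le\delta\fro D$. Together with $\fro D^2=\fro F^2+\fro{P^\perp M}^2$, this proves \eqref{eq:ls}.

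Let $P_*$ project onto the column space of $M_i$. Since $P$ and $P_*$ have equal rank,
\[
\theta:=\op{PP_*^\perp}=\op{P^\perp P_*}\le\rho/\sigma_i .
\]
From $XQ^\perp=0$ we obtain $PM_iQ^\perp=-P(M-M_i)Q^\perp-FQ^\perp$. The columns of $M_iQ^\perp$ lie in the range of $P_*$, and those of $M-M_i$ are orthogonal to it. Therefore
\[
\sqrt{1-\theta^2}\,\rho'\le\fro{PM_iQ^\perp}\le\theta\tau_i+\gamma\fro{P^\perp M}\le\theta\tau_i+\gamma(\rho+\tau_i),
\]
which gives \eqref{eq:contract}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:svp}]
Write $X=X_{i-1}$ and $E=H(M-X)$. Let $Q$ project onto the span of the last factor $\Vh$ of stage $i-1$, with $Q=0$ if $i=1$. Then $XQ=X$, and optimality of the last half-step gives $EQ=0$. Put $S=Q+\frac34Q^\perp$ and $N=(H-I)(M-X)$. The matrix whose SVD starts stage $i$ is
\[
Y=X+\tfrac34E=(X+E)S=(M+N)S .
\]
Let $\Pi$ project onto the sum of the ranges of $P$ and $M$, and let $\zeta=\fro{\Pi N}$. Then $\fro{\Pi Y-MS}\le\zeta$. Taking $A=\Pi N$ and $B=M-X$ in \eqref{eq:rip2} gives $\zeta\le2\delta\fro{X-M}$.

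Let $P_*$ project onto the column space of $M_i$. The singular values of $S$ lie in $[\frac34,1]$. Using the compression fact in the third step,
\[
\tfrac34\fro{P^\perp M}\le\fro{P^\perp MS}\le\fro{P^\perp\Pi Y}+\zeta\le\fro{P_*^\perp\Pi Y}+\zeta\le\tau_i+2\zeta.\qedhere
\]
\end{proof}

\section{Matrix Completion: Proofs}\label{app:comp}
\subsection{Half-steps}
\begin{proof}[Proof of Lemma~\ref{lem:power}]
For any matrix $A$ and any projector $\Pi$,
\begin{equation}\label{eq:rows}
\om{FA}\le\om F\op A,\qquad\row{\Pi^\perp F}\le\row F+\row\Pi\op F .
\end{equation}
(i) We have $M^\top=M^\top U(U^{*\top}U)^{-1}U^{*\top}$ and $(I-VV^\top)(M^\top U+F)=0$. Hence
\[
R(V)=-(I-VV^\top)F\,(U^{*\top}U)^{-1}U^{*\top},
\]
and the claim follows from \eqref{eq:rows}.

(ii) Since $\sigma_k=1$, we have $\sigma_{\min}(\Vh)\ge s-\op F\ge3s/4$. So $V=\Vh A$ with $\op A\le4/(3s)$, and $\om{FA}\le1/3$. Let $\Pi=V^*V^{*\top}$. Then $\Pi^\perp V=\Pi^\perp FA$ has norm at most $1/3$, so $s(V)\ge1/2$. By \eqref{eq:rows} and $\omega\ge4\nu$,
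\[
\row V\le\row{\Pi V}+\row{\Pi^\perp FA}\le\sqrt\nu+\tfrac13(\sqrt\omega+\sqrt\nu)\le\sqrt\omega .
\]
Part (i) now gives $\om{R(V)}\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Write $R=R(U)$, and let $u_i^\top,r_i^\top$ be the rows of $U,R$. Let $D$ be a diagonal matrix with independent entries, equal to $1/q$ with probability $q$ and to $0$ otherwise. Since $U^\top R=0$,
\[
U^\top DU-I=\sum_i(D_{ii}-1)u_iu_i^\top,\qquad U^\top DR=\sum_i(D_{ii}-1)u_ir_i^\top .
\]
Lemma~\ref{lem:bern} applies to the first sum with $K=v=\omega/q$. In the second sum the terms have norm at most $\omega\om R/q$. Its two variance matrices are bounded by
\[
\frac1q\sum_i\op{r_i}^2u_iu_i^\top\qquad\text{and}\qquad\frac1q\sum_i\op{u_i}^2r_ir_i^\top,
\]
and both have norm at most $\omega\om R^2/q$. So with probability $1-2n^{-10}$,
\[
\op{U^\top DU-I}\le\tfrac12\qquad\text{and}\qquad\op{U^\top DR}\le\beta/2,\quad\text{where }\beta=C\xi\om R .
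\]
Define $L(D)=(U^\top DU)^{-1}U^\top DR$ on this event, and $L(D)=0$ otherwise. Then $\op{L(D)}\le\beta$ always. Since $R=RV^*V^{*\top}$, we also have $\op{L(D)e_j}\le\beta\sqrt\nu$ for every $j$.

The columns of the batch define independent copies $D_1,\dots,D_n$ of $D$. With probability $1-2n^{-9}$, all of them lie in the event above. The normal equations then have a unique solution, whose $j$-th row, written as a column vector, is $U^\top Me_j+f_j$ with $f_j=L(D_j)e_j$. This gives $\row F\le\beta\sqrt\nu$.

For the spectral norm, the $D_j$ have the same distribution, so
\[
\sum_j\E f_jf_j^\top=\E\Big[L(D)\Big(\sum_je_je_j^\top\Big)L(D)^\top\Big]\preceq\beta^2I .
\]
Apply Lemma~\ref{lem:bern} to the independent matrices $f_jf_j^\top-\E f_jf_j^\top$, with $K=\beta^2\nu$ and $v=\beta^4\nu$. Since $\nu\log n\le\xi^2\le c^2$, it gives $\op F^2=\op{\sum_jf_jf_j^\top}\le4\beta^2$.
\end{proof}

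\subsection{Initialization}
\begin{proof}[Proof of Lemma~\ref{lem:svd}]
Incoherence gives $|M_{ij}|\le\kappa\nu$, and every row and column of $M$ has norm at most $\kappa\sqrt\nu$. The entries of $Z$ are independent and centered, with $\E Z_{ij}^2\le M_{ij}^2/q$. Therefore
\begin{equation}\label{eq:var}
|Z_{ij}|\le\alpha^2/\kappa,\qquad\E Z_{ij}^2\le\alpha^2\nu,\qquad\sum_j\E Z_{ij}^2\le\alpha^2,\qquad\sum_i\E Z_{ij}^2\le\alpha^2 .
\end{equation}
Bars denote dilations, as in Appendix~\ref{app:prelim}. The matrix $W=\frac1{\sqrt2}\binom UV$ consists of the top $k$ eigenvectors of $\bar Y$, with eigenvalues $\Lambda$. For $i\le2n$, let $z_i=\bar Ze_i$, and let $\bar Z_i$ be $\bar Z$ with row and column $i$ set to zero. Let $W_i,\Lambda_i$ be the top $k$ eigenvectors and eigenvalues of $\bar M+\bar Z_i$. Then $W_i$ is independent of $z_i$, and $\op{\bar Z_i}\le\op Z$. We use $O(n)$ events below, each failing with probability $O(n^{-10})$.

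{\bf Step 1: a spectral gap.} In case (i) put $g=1/4$. We claim that in both cases
\begin{equation}\label{eq:gap}
\op Z\le1-2g,\qquad\Lambda\succeq(1-g)I,\qquad\Lambda_i\succeq(1-g)I\ \text{ for all }i .
\end{equation}
In case (i), $\alpha\sqrt{\log n}\le c$, where $c$ is as small as we wish. Lemma~\ref{lem:norm} gives $\op Z\le Cc\le1/5$, and \eqref{eq:gap} follows from Weyl's inequality.

In case (ii), $2\alpha\le1-4g$. Lemma~\ref{lem:norm} and the lower bound on $\kappa$ give $\op Z\le2(1+2g)\alpha\le\min\{1-2g,3\alpha\}$. Next expand $U^{*\top}ZV^*$ as a sum over the entries of $Z$. By \eqref{eq:var}, Lemma~\ref{lem:bern} applies with $K=\alpha^2\nu/\kappa$ and $v=\alpha^2\nu$. As $\nu=q\alpha^2/\kappa^2\le\kappa^{-2}$, it gives $\op{U^{*\top}ZV^*}\le C\log n/\kappa\le g$. Hence $\lambda_k\ge\sigma_{\min}(U^{*\top}YV^*)\ge1-g$. The same argument applies when one row or column of $Z$ is set to zero. This proves \eqref{eq:gap}.

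{\bf Step 2: leaving one row out.} Write $W=\bar MW\Lambda^{-1}+\bar ZW\Lambda^{-1}$. By \eqref{eq:gap} the second term has norm at most $1$, so the first has norm at most $2$. The columns of the first term lie in the range of $\bar M$, whose projector has rows of norm at most $\sqrt\nu$. The same reasoning applies to $W_i$, and row $i$ of $\bar Z_i$ is zero. Hence
\[
\row W\le2\sqrt\nu+2\row{\bar ZW},\qquad\op{e_i^\top W_i}\le2\sqrt\nu .
\]
Let $h=\max_i\op{z_i^\top W_i}$. We have $\bar Z-\bar Z_i=e_iz_i^\top+z_ie_i^\top$ and $\lambda_{k+1}(\bar Y)\le\op Z\le1-2g$. Lemma~\ref{lem:dk} gives
\[
d_i:=\op{WW^\top-W_iW_i^\top}\le\big(h+2\sqrt\nu\op Z\big)/g .
\]
For any vector $x$, the norms of $x^\top W$ and $x^\top W_i$ differ by at most $d_i\op x$. Put $\Theta=2(h+\sqrt\nu\op Z)/g$, so that $h+d_i\le\Theta$. Taking $x=z_i$, and then coordinate vectors, we obtain
\begin{equation}\label{eq:theta}
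\row{\bar ZW}\le\Theta,\qquad\row W\le2\sqrt\nu+2\Theta,\qquad\row{W_i}\le2\sqrt\nu+3\Theta .
\end{equation}

{\bf Step 3: bounding $\Theta$.} Condition on $W_i$ and apply Lemma~\ref{lem:bern} to $z_i^\top W_i$. By \eqref{eq:var} and $\fro{W_i}^2=k$, the variance is at most $\alpha^2\min\{\row{W_i}^2,k\nu\}$. Inserting \eqref{eq:theta} into the resulting bounds gives
\[
h\le C\alpha\sqrt{\log n}\,\min\big\{\sqrt\nu+\Theta,\ \sqrt{k\nu}\big\}+C\,\frac{\alpha^2\log n}{\kappa}\,(\sqrt\nu+\Theta).
\]
In case (i), use the first entry of the minimum. This gives $\Theta\le Cc(\sqrt\nu+\Theta)$, and so $\Theta\le\sqrt\nu/10$ for small $c$. In case (ii), use the second entry. This gives
\[
\Theta\le\frac Cg\Big(\sqrt{k\nu\log n}+\frac{\log n}\kappa\,\Theta\Big),
\]
and so $\Theta\le(2C/g)\sqrt{k\nu\log n}$ when $C_\eta$ is large. Finally, $\row{ZV}\le\sqrt2\row{\bar ZW}$ and $\row U\le\sqrt2\row W$. Both parts now follow from \eqref{eq:theta}.
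\end{proof}

\end{document}
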